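\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Proj}{\operatorname{Proj}}

\begin{document}
\title{The Exact Limit of Scheduling and Aggregation for Asynchronous Wireless Federated Learning under Label Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), a server must divide a fading uplink among devices that hold different labels and finish training at different times. We determine the smallest error attainable by any combination of scheduling, compression and aggregation, including its leading constant. For stateless devices and smooth $\mu$-strongly convex losses, the minimax squared error after $T$ rounds is $(1+o(1))V_0/(\mu^2T)$ as $T$ and the model dimension grow. Here $V_0$ is the value of an explicit convex program in the label histograms and channel capacities. The converse covers interactive protocols that know all future channels. The limit is attained causally by asynchronous stochastic gradient descent, with a water-filling scheduler that assigns one price to each label. We also obtain the exact constant for every Hessian and every set of gradient covariances, and attain it without knowing them. Consequently, label skew that is independent of the network costs nothing to first order, whereas scheduling and weighting ordinary local gradients can lose an unbounded factor. In a symmetric network of $N$ devices, the optimal aggregation period scales as $N^{-1/2}$ and the optimal number of scheduled devices as $N^{1/2}$, with explicit constants.
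\end{abstract}

\begin{IEEEkeywords}
Federated learning, label skew, scheduling, asynchronous aggregation, minimax risk, rate-distortion theory
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) trains a model on data that stay on user devices \cite{fedavg}. Over a wireless network, the server faces three difficulties at once. The devices hold different mixtures of labels, their links have different and changing capacities, and their updates arrive with different ages.

Hu, Chen and Larsson \cite{hcl} proposed a system that addresses all three. Devices train asynchronously and the server aggregates periodically. Among the ready devices with good channels, it schedules the subset whose pooled label histogram is most nearly uniform. It gives these devices equally many bits and discounts their updates by age. Their guiding principle is that scheduling should reduce the bias and variance of the aggregated update. Their convergence bound, however, has a nonvanishing error floor and uses the heterogeneity of the worst subset, so it does not measure what label-aware scheduling gains. They also leave open how to choose the number of scheduled devices and the aggregation period.

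Other schedulers use channel quality, update norms or class balance \cite{yang,amiri,ren,fedcbs}. They are justified by upper bounds for a particular algorithm, or by experiments. Neither kind of evidence says how far a design is from the best possible one.

Fundamental limits are known in simpler settings. Without a communication constraint, the exact asymptotic risk of stochastic optimization is known \cite{pj,duchiruan}, and moderate delays do not change it \cite{cdr}. With a fixed number of bits per gradient and identically distributed data, the minimax rate is known up to constant or slowly growing factors \cite{acmt}; see also \cite{kim,caiwei}. Such converses can be proved through Fisher information \cite{bho,bo}. The factor $1-2^{-2r}$ by which a rate-$r$ description reduces the value of a Gaussian observation comes from the CEO problem, where rate allocation has also been studied \cite{oohama,czbw}. The closest work is that of Zhang, Tao, Wang and Xu \cite{ztwx}. They find the exact rate region for one round of unbiased aggregation when every device sees the \emph{same} Gaussian gradient in independent Gaussian noise. Water-filling allocations for specific federated schemes appear in \cite{dubey,tchalla}. To our knowledge, no earlier result gives the optimal learning error when devices hold different, overlapping sets of labels and compete for a fading channel.

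We find this error. Suppose that label $j$ has weight $p_j$ in the objective and gradient variance at most $\sigma_j^2$. In a given round, device $k$ holds $b_k^j$ samples of label $j$ and has capacity $C_k$. The model has dimension $d$, and a round has $n$ channel symbols. Then the minimax squared error is asymptotic to $V_0/(\mu^2T)$, where
\begin{equation}\label{eq:V0}
V_0=\min\left\{\sum_{j}\frac{p_j^2\sigma_j^2}{\E\left[\sum_k b_k^j\left(1-2^{-2r_k}\right)\right]}\;:\;r_k\ge0,\ \ \sum_k\frac{d\,r_k}{C_k}\le n\ \text{ in every round}\right\}.
\end{equation}
The rates $r_k$, in bits per coordinate, may depend on the current histograms and capacities. Two features of \eqref{eq:V0} matter for design. First, each bit sent by a device counts in full toward \emph{every} label that it holds. Second, the expectation is in the denominator, so the long-run supply of each label matters and the balance within a round does not.

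Our contributions are as follows.
\begin{itemize}
\item We prove a converse for all interactive protocols, valid in every dimension and at every horizon (Theorem~\ref{th:conv}).
\item We give a causal asynchronous protocol that matches it, with no error floor and with a remainder independent of the dimension (Theorem~\ref{th:ach}). Its scheduler is a water-filling rule with label prices (Proposition~\ref{pr:wf}).
\item We obtain the exact constant for arbitrary Hessians and gradient covariances, and attain it without prior knowledge of either (Theorem~\ref{th:adapt}).
\item We identify when label skew is free, show that scheduling and weighting ordinary gradients can be arbitrarily suboptimal, and determine the optimal period and number of scheduled devices in large symmetric networks (Section~\ref{sec:cmp}).
\end{itemize}

\section{System Model}
There are $N$ devices and $\omega$ labels. Samples with label $j$ have an unknown distribution $P_j$. Given weights $p_j>0$ that sum to one, the server seeks the minimizer $\theta^*\in\mathbb R^d$ of
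\begin{equation*}
F(\theta)=\sum_{j=1}^{\omega}p_jf_j(\theta),\qquad f_j(\theta)=\E_{x\sim P_j}\,l(\theta,x).
\end{equation*}
We write $F^*=F(\theta^*)$. A label may be any stratum of the data. Thus $\omega=1$ gives identically distributed data, and giving every device its own labels allows arbitrary heterogeneity.

\subsection{Asynchronous FL with Periodic Aggregation}
The server aggregates once every $\tilde T$ time units, and we call each period a round. A device is \emph{ready} in round $t$ if it has just finished processing a batch. The batch contains $b_k^j(t)$ fresh independent samples from $P_j$ for each $j$, and its size $|b_k(t)|=\sum_jb_k^j(t)$ is at most $b_{\max}$. For a device that is not ready, $b_k(t)=0$.

A ready device started its work from the broadcast of round $t-a_k(t)$, where the age $a_k(t)$ is at most $a_{\lim}$. Devices are \emph{stateless}: at the end of the round they discard the batch and everything computed from it.

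\subsection{Physical Layer Model}
As in \cite{hcl}, the downlink is unconstrained and the uplink has $n$ symbols per round, shared orthogonally. Device $k$ has capacity $C_k(t)\in[0,\infty)$, so each of its bits takes $1/C_k(t)$ symbols. We keep $\bar n=n/d$ fixed when $d$ varies. The server and devices share random numbers.

The \emph{state} $s(t)=(b_k(t),C_k(t))_{k\le N}$ is known to the server. It has the same known law $\nu$ in every round. The \emph{network sequence}, consisting of all states and ages, is independent of the sample values and the shared randomness. We assume that every label can reach the server, that is, $\nu(\sum_kb_k^jC_k>0)>0$ for all $j$.

\subsection{The Design Problem}
We optimize over the following class.

\begin{definition}[Protocol]
In each round the server repeatedly selects a ready device, which sends one bit, using at most $n$ symbols in total. The selections, the decision to end the round and the final output $\hat\theta$ are arbitrary functions of the earlier bits, the shared randomness and the entire network sequence. Each bit is an arbitrary function of the same information and the sender's current batch.
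\end{definition}

This allows any number of local steps, biased compression, any aggregation weights, scheduling based on reported update norms, and knowledge of future channels. The protocols that we construct are causal and use only stale gradients.

\section{Scheduling and Aggregation Design}
\subsection{Scheduling by Label Prices}
Let $\varphi(r)=1-2^{-2r}$. A device may spend different rates $r_i$ on different orthogonal directions. We record this by a symmetric matrix $0\preceq\Phi\prec I$ with eigenvalues $\varphi(r_i)$. Its cost in bits is
\begin{equation*}
B(\Phi)=-\tfrac12\log_2\det(I-\Phi)=\textstyle\sum_ir_i,
\end{equation*}
a convex function with $B(0)=0$.

\begin{definition}[Policy and value]
For a state $s$, let $\mathcal A(s)$ be the set of $(\Phi_1,\dots,\Phi_N)$ such that $\Phi_k=0$ whenever $|b_k|C_k=0$, and $\sum_{k:C_k>0}B(\Phi_k)/C_k\le n$. A policy is a measurable map $s\mapsto\Phi(s)\in\mathcal A(s)$. For positive semidefinite matrices $\Sigma=(\Sigma_1,\dots,\Sigma_\omega)$, define
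\begin{equation}\label{eq:V}
J_j(\Phi)=\E_\nu\sum_kb_k^j\Phi_k(s),\qquad
V(\Phi,\Sigma)=\sum_jp_j^2\tr\left(\Sigma_jJ_j(\Phi)^{-1}\right),\qquad
V^*(\Sigma)=\inf_\Phi V(\Phi,\Sigma),
\end{equation}
where $V=\infty$ if some $J_j$ is singular.
\end{definition}

The matrix $J_j$ is the effective number of samples of label $j$ delivered per round. Let $\Phi^0$ be the equal-airtime policy, which gives $\Phi_k^0=\varphi(\bar nC_k/N)I$ to each ready device. It satisfies
\begin{equation}\label{eq:c0}
J_j(\Phi^0)\succeq c_0I\quad\text{for all }j,
\end{equation}
for a constant $c_0>0$ that does not depend on $d$.

\begin{proposition}[Optimal scheduling]\label{pr:wf}
Let all $\Sigma_j\succ0$. An optimal policy exists. For a policy of finite value, put
\begin{equation*}
W_j=p_jJ_j^{-1},\qquad\Lambda_j=W_j\Sigma_jW_j,\qquad M_k=\textstyle\sum_jb_k^j\Lambda_j.
\end{equation*}
The policy is optimal if and only if, for almost every state and every $k$ with $|b_k|C_k>0$,
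\begin{equation}\label{eq:wf}
\Phi_k=\left[I-\eta\,(C_kM_k)^{-1}\right]_+ .
\end{equation}
Here $[\cdot]_+$ is the positive part, and $\eta=\eta(s)>0$ is chosen so that all $n$ symbols are used. For an optimal policy,
\begin{equation}\label{eq:dual}
\E_\nu\max_{\Phi'\in\mathcal A(s)}\sum_k\tr(\Phi_k'M_k)=V^*(\Sigma).
\end{equation}
If $\Sigma_j=\sigma_j^2I/d$, then $V^*(\Sigma)=V_0$, and there is an optimal policy $\Phi_k=\varphi(r_k)I$ with scalar $J_j$ and
\begin{equation}\label{eq:index}
r_k=\left[\frac12\log_2\frac{C_k\sum_jb_k^j\lambda_j}{\eta'(s)}\right]_+,\qquad\lambda_j=\left(\frac{p_j\sigma_j}{J_j}\right)^2 .
\end{equation}
\end{proposition}
\noindent\emph{Proof.} See Section~\ref{pf:wf}.\hfill$\square$

\smallskip
The price $\lambda_j$ is high when label $j$ is important, noisy or rarely delivered. Rule \eqref{eq:index} ranks devices by capacity times the total price of their batch, and schedules those above the water level. It has the form of a gradient scheduler \cite{stolyar}, with labels in the role of users.

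\subsection{Compression}
We use a random spherical code, in the tradition of \cite{sakrison,ssr}. The version below is exactly unbiased on all of $\mathbb R^d$, although its length is fixed.

\begin{lemma}\label{lm:q}
For all $\beta,\delta\in(0,1)$ there is $d_0$ with the following property. If $d\ge d_0$ and $0\preceq\Phi\preceq(1-\beta)I$, there is a quantizer $\mathcal Q_\Phi$ that uses shared randomness and at most $B(\Phi)+\delta d$ bits, and satisfies, for every $v\in\mathbb R^d$,
\begin{equation*}
\E\,\mathcal Q_\Phi(v)=\Phi v,\qquad\E\|\mathcal Q_\Phi(v)\|^2\le(1+\delta)\,v^T\Phi v+\delta\left(1+\|v\|^3\right).
\end{equation*}
\end{lemma}
\noindent\emph{Proof.} See Section~\ref{pf:q}.\hfill$\square$

\subsection{Label-wise Aggregation}\label{sec:alg}
Given a policy $\Phi$, we run a perturbed policy $\Psi$ that leaves a small fraction of the symbols unused. It is constructed in Section~\ref{pf:ach}, together with a set $\mathcal E$ of states whose probability is close to one. Let $\mathcal K(s)=\{k:|b_k|C_k>0\}$ for $s\in\mathcal E$, and $\mathcal K(s)=\emptyset$ otherwise. Put
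\begin{equation*}
W_j=p_jJ_j(\Psi)^{-1},\qquad q_j=\E_\nu\textstyle\sum_{k\in\mathcal K(s)}b_k^j .
\end{equation*}

The server broadcasts the model $\theta(t)$ and one vector $\hat h_j(t)$ per label, which tracks $\nabla f_j(\theta^*)$. A device $k\in\mathcal K(s(t))$ of age $a$ computes
\begin{equation*}
u_k^j=\sum_{x\text{ in its batch with label }j}\left(\nabla l(\theta(t-a),x)-\hat h_j(t-a)\right),\qquad v_k=\sum_jW_ju_k^j .
\end{equation*}
It sends one main message $\mathcal Q_{\Psi_k}(v_k)$. In the unused symbols it sends the coarse messages $\mathcal Q_{\delta I}(u_k^j)$, for a small $\delta>0$. All messages use independent randomness. The server sets
\begin{align}
\theta(t+1)&=\Proj_{\Theta}\Big[\theta(t)-\frac1{\mu t}\Big(\sum_{k\in\mathcal K}\mathcal Q_{\Psi_k}(v_k)+\sum_jp_j\hat h_j(t)\Big)\Big],\label{eq:up1}\\
\hat h_j(t+1)&=\Proj_{\|h\|\le\zeta}\Big[\hat h_j(t)+\frac2{q_j\delta t}\sum_{k\in\mathcal K}\mathcal Q_{\delta I}(u_k^j)\Big].\label{eq:up2}
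\end{align}
Here $\Theta=\{\|\theta\|\le D\}$, and $\mu,D,\zeta$ are the constants of Assumptions~\ref{as:smooth} and \ref{as:mom} below. The initial values are arbitrary points of the projection sets, and iterates with index below one equal the initial values.

Weighting by stratum goes back to Neyman \cite{neyman}, and serving several parts of the data with one linear combination is the idea of gradient coding \cite{yeabbe}. The $\hat h_j$ are control variates as in \cite{diana,scaffold}, shared across devices as in \cite{fedvarp}.

\section{Convergence Analysis}
Let $h_j=\nabla f_j(\theta^*)$, and let $\Sigma_j$ be the covariance of $\nabla l(\theta^*,x)$ under $P_j$. For $H\succ0$, write $\Sigma^H=(H^{-1/2}\Sigma_jH^{-1/2})_{j\le\omega}$.

\begin{assumption}[Smoothness and strong convexity]\label{as:smooth}
Each $\nabla l(\cdot,x)$ is $L$-Lipschitz, $F$ is $\mu$-strongly convex, and $\|\theta^*\|\le D$.
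\end{assumption}
\begin{assumption}[Moments at the optimum]\label{as:mom}
For all $j$, $\|h_j\|\le\zeta$ and $\E_{P_j}\|\nabla l(\theta^*,x)-h_j\|^4\le3\sigma^4$.
\end{assumption}
\begin{assumption}[Ergodic network]\label{as:erg}
There is a sequence $\chi_m\to0$ such that, for every measurable set $A$ of states and all $t,m\ge1$,
\begin{equation*}
\E\Big[\Big|\frac1m\sum_{\tau=t}^{t+m-1}\mathbf 1\{s(\tau)\in A\}-\nu(A)\Big|\ \Big|\ \text{states and ages before round }t\Big]\le\chi_m .
\end{equation*}
\end{assumption}

Assumption~\ref{as:erg} holds, for example, when fading is independent across rounds and of everything else, and the histograms and ages are functions of a finite irreducible Markov chain in steady state. The chain may be periodic, which covers fixed training times. Let $\mathcal P$ be the class of problems satisfying Assumptions~\ref{as:smooth} and \ref{as:mom}. By \emph{system parameters} we mean $N,\omega,p,b_{\max},a_{\lim},\bar n,\nu,(\chi_m)$ and the positive constants $\mu,L,D,\zeta,\sigma$. They do not include $d$.

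\begin{theorem}[Converse]\label{th:conv}
Let $d,T\ge1$ and $\mu I\preceq H\preceq LI$, and let $\Sigma_j\succ0$ with $\tr\Sigma_j\le\sigma^2$. For every $T$-round protocol there is a quadratic problem in $\mathcal P$, with Hessian $H$ and covariances $\Sigma_j$, on which
\begin{equation*}
\E F(\hat\theta)-F^*\ge\frac{V^*(\Sigma^H)}{2(T+t_0)},\qquad t_0=\frac{\pi^2\omega\sigma^2L}{c_0\,\mu\min(\mu D,\zeta/2)^2}.
\end{equation*}
For $H=\mu I$ this reads $\E\|\hat\theta-\theta^*\|^2\ge V^*(\Sigma)/(\mu^2(T+t_0))$.
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{pf:conv}.\hfill$\square$

\begin{theorem}[Achievability]\label{th:ach}
Under Assumption~\ref{as:erg}, for every $\varepsilon>0$ there are $d_0$ and $K$, depending only on $\varepsilon$ and the system parameters, such that the following holds. For every $d\ge d_0$ and every policy $\Phi$, the protocol of Section~\ref{sec:alg} can be tuned to use at most $n$ symbols per round and to satisfy
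\begin{equation*}
\E\|\theta(T)-\theta^*\|^2\le\frac{(1+\varepsilon)V(\Phi,\Sigma)+\varepsilon}{\mu^2T}+\frac K{T^{3/2}}
\end{equation*}
for all $T\ge1$ and all problems in $\mathcal P$, where $\Sigma$ denotes the covariances of the problem.
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{pf:ach}.\hfill$\square$

\begin{corollary}[Exact minimax error]\label{co:main}
Let Assumption~\ref{as:erg} hold and let $0<\sigma_j\le\sigma$. Then
\begin{equation*}
\lim_{\min(d,T)\to\infty}\ \mu^2T\ \inf_{\text{protocols}}\ \ \sup_{\mathcal P:\ \tr\Sigma_j\le\sigma_j^2\ \forall j}\ \E\|\hat\theta-\theta^*\|^2=V_0 .
\end{equation*}
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{th:conv} with $H=\mu I$ and $\Sigma_j=\sigma_j^2I/d$. For the upper bound, apply Theorem~\ref{th:ach} to the policy \eqref{eq:index}. Its value on any problem in the class is $\sum_jp_j^2\tr(\Sigma_j)/J_j\le V_0$.
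\end{proof}

The value $V_0$ corresponds to the worst Hessian and the worst noise. The next theorem matches Theorem~\ref{th:conv} for every $H$ and $\Sigma$ with a single protocol.

\begin{theorem}[Adaptation]\label{th:adapt}
Let Assumption~\ref{as:erg} hold, and fix $\varepsilon,L_2>0$. There is $d_0$ such that, for every $d\ge d_0$ and all sufficiently large $T$ (depending on $d$), one causal protocol satisfies
\begin{equation*}
\E F(\hat\theta)-F^*\le\frac{V^*(\Sigma^H)+\varepsilon}{2T},\qquad H=\nabla^2F(\theta^*),
\end{equation*}
on every problem in $\mathcal P$ for which $\nabla^2F$ is $L_2$-Lipschitz.
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{pf:adapt}.\hfill$\square$

\begin{remark}
These results make the bias and variance principle of \cite{hcl} exact. No protocol improves on gradient descent with an aggregate that is unbiased on average over the states and has minimal variance. In particular, partial participation does not force an error floor. Neither the ages nor the heterogeneity level $\zeta$ appear in $V^*$, so discounting updates by age can improve only lower-order terms.
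\end{remark}

\begin{remark}
The scope of the results should be kept in mind. Statelessness is essential to the converse, since a device with memory could average many batches before transmitting. The converse uses Gaussian gradient noise, and other noise with the same covariance may be easier. The quantizer searches an exponentially large codebook. We have not optimized $d_0$ or $K$, and we make no optimality claim for short horizons or nonconvex objectives.
\end{remark}

\section{Comparison with Existing Designs}\label{sec:cmp}
\subsection{Balancing Labels within a Round}
\begin{corollary}\label{co:free}
Suppose that $\Sigma_1=\dots=\Sigma_\omega\succ0$ and that $\E[b_k^j\mid(|b_i|,C_i)_{i\le N}]=p_j|b_k|$ for all $j,k$. Then $V^*$ equals the value of the one-label system with the same covariance, batch sizes and capacities. It is attained by a policy that ignores the labels.
\end{corollary}
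\begin{proof}
For any policy put $J=\sum_jJ_j$. Convexity of $X\mapsto\tr(\Sigma_1X^{-1})$ gives
\begin{equation*}
V=\textstyle\sum_jp_j\tr\left(\Sigma_1(J_j/p_j)^{-1}\right)\ge\tr(\Sigma_1J^{-1}).
\end{equation*}
The conditional mean of the policy given the sizes and capacities is a one-label policy with the same $J$. Conversely, a policy that ignores labels has $J_j=p_jJ$, so equality holds for it.
\end{proof}

The hypothesis holds when labels are drawn independently from $p$. It also holds when each batch consists of a \emph{single} label drawn from $p$. The two systems therefore have the same limit. Histograms become useful for scheduling when some labels are noisier, scarcer or tied to poorer links than others.

\subsection{Weighting Ordinary Local Gradients}
Suppose that messages depend on the batch only through its average loss function. This is the case when a device compresses an ordinary mini-batch gradient, as in the setting analyzed in \cite{hcl}. The following example shows that this restriction can cost an unbounded factor, whatever scheduler, compressor and weights are used.

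Take two labels with $p=(\frac12,\frac12)$ and $\Sigma_j=\sigma^2I/d$. Two devices are always ready, with histograms $(2,1)$ and $(1,2)$ and capacities $1$ and $\xi$. Using only the first device gives
\begin{equation*}
V_0\le3\sigma^2/(8\varphi(\bar n)).
\end{equation*}
Now let $l=\frac\mu2\|\theta\|^2-x^T\theta$ and $P_j=\mathcal N(m_j,\Sigma_j)$. A restricted device sees only its batch mean. This is one Gaussian sample with covariance $\sigma^2I/(3d)$, and with mean $m_1'=(2m_1+m_2)/3$ or $m_2'=(m_1+2m_2)/3$. The map $(m_1,m_2)\mapsto(m_1',m_2')$ is invertible, and $\mu\theta^*=(m_1'+m_2')/2$. Lemma~\ref{lm:gauss} below, applied to these two new labels, shows that the restricted minimax constant is at least
\begin{equation*}
\sigma^2/(12\varphi(\bar n\xi)).
\end{equation*}
This diverges as $\xi\to0$. In general, labels must therefore be reweighted on the device, before compression.

\subsection{The Aggregation Period and the Number of Scheduled Devices}
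Consider Corollary~\ref{co:free} with isotropic noise, a common batch size and independent devices. Training times $T_k$ are drawn independently from a density of bounded support with mean $\bar T$. A device restarts at the end of the round in which it finishes, so in steady state it is ready with probability $1/\E\lceil T_k/\tilde T\rceil$. Capacities are independent copies of a positive random variable $C$ with a continuous distribution, and are independent of readiness. A round has $n=wNd\tilde T$ symbols, where $w>0$ is fixed.

The error constant per unit of wall-clock time is $V_0\tilde T$, and we call a period optimal if it minimizes this product. A long period leaves devices idle, while a short one matches the budget poorly to the number of ready devices. Put $Z=2C\ln2$ and $y=[\ln(Z/\eta_0)]_+$, where $\eta_0$ is the unique solution of $\E[y/Z]=w\bar T$.

\begin{theorem}[Square-root laws]\label{th:period}
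As $N\to\infty$, any optimal period satisfies
\begin{equation*}
\tilde T\sim\frac{\gamma\bar T}{\sqrt N},\qquad
\gamma^2=\frac{\eta_0\,\E[y^2/Z^2]}{\E[1-(1+y)e^{-y}]\ \E[\mathbf 1\{Z>\eta_0\}/Z]} .
\end{equation*}
At this period, the number $R$ of devices scheduled by the optimal policy satisfies $R/\sqrt N\to\gamma\Pr(Z>\eta_0)$ in probability.
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{pf:period}.\hfill$\square$

\section{Conclusions}
For stateless devices and strongly convex objectives, the joint design of scheduling, compression and aggregation has an exact first-order solution. The network acts as a source of $J_j$ effective samples of label $j$ per round, and the optimal error is that of stratified sampling from this source. The optimal scheduler multiplies channel capacity by the price of a batch and then water-fills. Devices reweight their labels before compression, and the server needs no discount for age. The second-order term, in which staleness and balance within a round may matter, remains open.

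\section{Appendix}
\subsection{Proof of Proposition~\ref{pr:wf}}\label{pf:wf}
Each $\mathcal A(s)$ is compact and convex. The policies therefore form a bounded, closed and convex subset of $L^2(\nu)$, which is weakly compact. Hence the attainable tuples $(J_j)_j$ form a compact convex set. The objective in \eqref{eq:V} is convex in this tuple, is finite at $\Phi^0$, and tends to infinity when some $J_j$ approaches a singular matrix. So the minimum is attained.

The gradient of the objective with respect to $J_j$ is $-\Lambda_j$. A policy is thus optimal exactly when it maximizes
\begin{equation*}
\textstyle\sum_j\tr(\Lambda_jJ_j(\Phi'))=\E_\nu\sum_k\tr(\Phi_k'M_k)
\end{equation*}
over policies $\Phi'$. The maximum is then $\sum_j\tr(\Lambda_jJ_j)=V^*(\Sigma)$.

We maximize state by state, over the devices with $|b_k|C_k>0$. For $\eta>0$, the function $\tr(\Phi_k'M_k)+(\eta/C_k)\ln\det(I-\Phi_k')$ is strictly concave. At \eqref{eq:wf}, its gradient $M_k-(\eta/C_k)(I-\Phi_k)^{-1}$ is negative semidefinite and has zero product with $\Phi_k$. So \eqref{eq:wf} is its unique maximizer over $0\preceq\Phi_k'\prec I$. The airtime of \eqref{eq:wf} decreases continuously from $\infty$ to $0$ as $\eta$ grows. When it equals $n$, \eqref{eq:wf} is the unique maximizer over $\mathcal A(s)$, and it is measurable in $s$. This proves the characterization and \eqref{eq:dual}.

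If $\Sigma_j=\sigma_j^2I/d$, average an optimal policy over conjugation by a uniformly random orthogonal matrix. By convexity, the resulting scalar policy is feasible and optimal. This gives \eqref{eq:V0} and \eqref{eq:index}, with $\eta'=d\eta$.

\subsection{Proof of Theorem~\ref{th:conv}}\label{pf:conv}
We combine the van Trees argument \cite{gill,bho} with the Gaussian rate-distortion bound. The main step is to perturb all labels at once, in the directions given by Proposition~\ref{pr:wf}.

\begin{lemma}\label{lm:gauss}
Let $P_j=\mathcal N(m_j,\Sigma_j)$ with $\Sigma_j\succ0$. The output $\hat m$ of any $T$-round protocol satisfies
\begin{equation*}
\sup_{\max_j\|m_j\|\le\rho}\E\Big\|\hat m-\sum_jp_jm_j\Big\|^2\ge\frac{V^*(\Sigma)}{T+\pi^2\sum_j\tr\Sigma_j/(c_0\rho^2)}.
\end{equation*}
\end{lemma}
\begin{proof}
By projecting, we may assume that $\|\hat m\|\le\rho$. Take $W_j,\Lambda_j,M_k$ from an optimal policy and write $V^*=V^*(\Sigma)$. For $u\in\mathbb R^d$, let $m_j=\Sigma_jW_ju$ and $\bar m(u)=\sum_jp_jm_j$. Then
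\begin{equation*}
\operatorname{div}\bar m=\textstyle\sum_jp_j\tr(\Sigma_jW_j)=V^*.
\end{equation*}
Index the nonempty batches $X_a$ by $a=(k,t)$. The gradient in $u$ of the log-likelihood of $X_a$ is
\begin{equation*}
S_a=\sum_jW_j\sum_{x\in X_a\text{ with label }j}(x-m_j)\ \sim\ \mathcal N(0,M_a),\qquad M_a=\sum_jb_k^j(t)\Lambda_j\succ0 .
\end{equation*}

\emph{Step 1: information in the transcript.} Condition on $u$, the network sequence and the shared randomness. The batches are then independent, and the transcript $Y$ is a finite-valued function of them. The set of inputs that produce a given prefix of $Y$ is a product set over the batches. The batches therefore remain independent given any prefix.

It follows that, given the preceding bits, a bit computed from another batch carries no information about $X_a$. By the chain rule, $I(X_a;Y)\le\bar B_a$, where $\bar B_a$ is the expected number of bits computed from $X_a$. In every round these numbers satisfy $\sum_k\bar B_{k,t}/C_k(t)\le n$, with $\bar B_{k,t}=0$ if $C_k(t)=0$.

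Let $K_a=\E\operatorname{Cov}(S_a\mid Y)\preceq M_a$ and $\Phi_a=I-M_a^{-1/2}K_aM_a^{-1/2}$. The Gaussian law maximizes entropy for a given covariance, so
\begin{equation*}
\bar B_a\ge I(S_a;Y)\ge\tfrac12\log_2(\det M_a/\det K_a)=B(\Phi_a).
\end{equation*}
Hence $(\Phi_{k,t})_k\in\mathcal A(s(t))$. Also,
\begin{equation*}
\E\|\E[S_a\mid Y]\|^2=\tr(M_a-K_a)=\tr(\Phi_aM_a).
\end{equation*}
For $a\ne a'$, conditional independence gives $\E\langle\E[S_a\mid Y],\E[S_{a'}\mid Y]\rangle=\E\langle S_a,S_{a'}\rangle=0$. Put $\tilde S=\sum_a\E[S_a\mid Y]$. Removing the conditioning and using \eqref{eq:dual}, we obtain
\begin{equation}\label{eq:fisher}
\E\|\tilde S\|^2\le TV^*,\qquad\E[\tilde S\mid u]=0 .
\end{equation}

\emph{Step 2: the prior.} Let $G=\sum_jW_j\Sigma_j^2W_j$, with eigenvalues $g_i>0$. In its eigenbasis, give the coordinates of $u$ independent densities $\alpha_i^{-1}\cos^2(\pi u_i/2\alpha_i)$ on $[-\alpha_i,\alpha_i]$, where $\alpha_i^2=\rho^2/(\sqrt{g_i}\tr G^{1/2})$. Then $\|m_j\|^2\le u^TGu\le\rho^2$. The gradient $S_0$ of the log-prior satisfies
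\begin{equation*}
\E\|S_0\|^2=\textstyle\sum_i\pi^2/\alpha_i^2=\pi^2(\tr G^{1/2})^2/\rho^2.
\end{equation*}
The number $\tr G^{1/2}$ is the nuclear norm of the product of the block row $[W_j\Sigma_j^{1/2}]_j$ and the block diagonal matrix $\operatorname{diag}(\Sigma_j^{1/2})$. It is at most the product of their Frobenius norms, so $(\tr G^{1/2})^2\le(\sum_j\tr\Lambda_j)(\sum_j\tr\Sigma_j)$. By \eqref{eq:c0} and \eqref{eq:dual}, $c_0\sum_j\tr\Lambda_j\le V^*$. Therefore
\begin{equation}\label{eq:prior}
\E\|S_0\|^2\le V^*\pi^2\textstyle\sum_j\tr\Sigma_j/(c_0\rho^2).
\end{equation}

\emph{Step 3: conclusion.} The prior vanishes on the boundary of its support. Integration by parts in $u$ gives
\begin{equation*}
\E\big\langle\hat m-\bar m(u),\ S_0+\textstyle\sum_aS_a\big\rangle=\operatorname{div}\bar m=V^*.
\end{equation*}
The first factor is a function of $Y$ and the variables conditioned on in Step 1, so $\sum_aS_a$ may be replaced by $\tilde S$. By \eqref{eq:fisher}, $\tilde S$ is orthogonal to $S_0$. The Cauchy--Schwarz inequality gives
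\begin{equation*}
(V^*)^2\le\E\|\hat m-\bar m(u)\|^2\,\left(TV^*+\E\|S_0\|^2\right).
\end{equation*}
With \eqref{eq:prior}, the claimed bound holds on average over $u$, and hence for some $u$.
\end{proof}

To prove the theorem, take $l(\theta,x)=\frac12\theta^TH\theta-x^T\theta$ and $P_j=\mathcal N(m_j,\Sigma_j)$ with $\|m_j\|\le\rho=\min(\mu D,\zeta/2)$. Let $\bar m=\sum_jp_jm_j$. Then $\theta^*=H^{-1}\bar m$ and $h_j=\bar m-m_j$. The fourth moment of the noise is $(\tr\Sigma_j)^2+2\tr\Sigma_j^2\le3\sigma^4$, so the problem lies in $\mathcal P$. Moreover,
\begin{equation*}
F(\hat\theta)-F^*=\tfrac12\|H^{1/2}\hat\theta-H^{-1/2}\bar m\|^2 .
\end{equation*}
Apply Lemma~\ref{lm:gauss} to the samples $H^{-1/2}x$, with radius $\rho/\sqrt L$. Their covariances are $\Sigma^H$, with traces at most $\sigma^2/\mu$. This gives the theorem.

\subsection{Proof of Lemma~\ref{lm:q}}\label{pf:q}
Write the eigenvalues of $\Phi$ as $\varphi(r_i)$, so that $r_i\le\frac12\log_2(1/\beta)$. Round each $r_i$ up to a positive multiple of $\delta/2$, and group the eigenvectors by rounded rate. The number of groups is bounded in terms of $\beta$ and $\delta$. The rounded rates sum to at most $B(\Phi)+\delta d/2$.

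Fix a small $\xi>0$ with $1/\xi$ an integer. Consider a group of dimension $q$ and rounded rate $r$. Write the component of $\Phi v$ in this group as $\gamma e$, with $\gamma\ge0$ and $\|e\|=1$. We encode $e$ and $\gamma$ with independent randomness.

\emph{Direction.} The codebook consists of $\lceil2q\,2^{qr}\ln(1/\xi)\rceil$ independent uniform unit vectors and their negatives. Send the index of the codeword $w$ that maximizes $\langle w,e\rangle$.

The cap $\{\langle\cdot,e\rangle\ge\sqrt{\varphi(r)}\}$ projects onto a $(q-1)$-dimensional ball of radius $2^{-r}$. If $\mathrm{vol}_q$ is the volume of the unit $q$-ball, the sphere has area $q\,\mathrm{vol}_q\le2q\,\mathrm{vol}_{q-1}$. So the cap has probability at least $2^{-qr}/(2q)$, and it contains a codeword with probability at least $1-\xi$. Always $\langle w,e\rangle\ge0$. By orthogonal symmetry, $\E w=\alpha e$, where $\alpha\ge(1-\xi)\sqrt{\varphi(r)}$ does not depend on $e$.

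\emph{Length.} Send $\gamma_1$, an unbiased random rounding of $\min(\gamma,1/\xi)$ to a neighboring multiple of $\xi$. Draw a shared threshold $U$ with density $1/(\xi u^2)$ on $(1/\xi,\infty)$, and send the bit $\mathbf 1\{\gamma>U\}$. The decoder forms $\gamma_2=\xi U^2\mathbf 1\{\gamma>U\}$. Then $\E\gamma_2=[\gamma-1/\xi]_+$ and $\E\gamma_2^2\le\xi\gamma^3/3$. Thus $\gamma_1+\gamma_2$ has mean $\gamma$ and variance at most $\xi(1+\gamma^3)$.

The decoder outputs $(\gamma_1+\gamma_2)w/\alpha$ in this group. It has mean $\gamma e$ and second moment at most
\begin{equation*}
\frac{\gamma^2+\xi(1+\gamma^3)}{(1-\xi)^2\varphi(r)} .
\end{equation*}
Since the rates were rounded up, the sum of $\gamma^2/\varphi(r)$ over the groups is at most $v^T\Phi v$. Also $\gamma\le\|v\|$ and $\varphi(r)\ge\varphi(\delta/2)$. The moment bound follows once $\xi$ is small in terms of $\beta$ and $\delta$. Each group uses $qr+O(\log d)$ bits, so the total is at most $B(\Phi)+\delta d$ for large $d$.

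\subsection{Proof of Theorem~\ref{th:ach}}\label{pf:ach}
Fix $\beta\in(0,1/12]$. We will choose $\delta$, then $\alpha$, then an integer $m$. Constants $K$ may depend on the system parameters and on $\beta,\delta,\alpha$. Constants $K_m$ may also depend on $m$. No constant depends on $d$, $\Phi$ or the problem.

\emph{Step 1: the policy $\Psi$.} Choose $0<C_-<C_+$ so that the set
\begin{equation*}
\mathcal E=\{s:\ C_k\in\{0\}\cup[C_-,C_+]\text{ for all }k\}
\end{equation*}
satisfies $\nu(\mathcal E^c)\le\beta c_0/(2Nb_{\max})$. Partition $\mathcal E$ into finitely many cells. On each cell the histograms are constant, and each $C_k$ either vanishes or varies by a factor of at most $1/(1-\beta)$. We treat $\mathcal E^c$ as one more cell. On a cell $A\subseteq\mathcal E$ of positive probability, set
\begin{equation*}
\Psi=(1-\beta)^2\,\E_\nu\left[(1-\beta)\Phi+\beta\Phi^0\mid A\right].
\end{equation*}
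Elsewhere set $\Psi=0$. Then $\Psi_k\preceq(1-\beta)I$. By convexity of $B$, the policy $\Psi$ uses at most $(1-\beta)n$ symbols in every state. By \eqref{eq:c0} and the choice of $\mathcal E$,
\begin{equation}\label{eq:JPsi}
J_j(\Psi)\succeq(1-\beta)^3J_j(\Phi)+(\beta c_0/4)I .
\end{equation}
Hence $\|W_j\|\le4/(\beta c_0)$, $q_j\ge\beta c_0/4$ and $V(\Psi,\Sigma)\le(1-\beta)^{-3}V(\Phi,\Sigma)$.

Each device in $\mathcal K(s)$ can be given $\beta n/N$ spare symbols, which carry at least $\beta\bar nC_-d/N$ bits. For $\delta\le1/2$ we have $B(\delta I)\le\delta d$, so the device needs at most $(2\omega+1)\delta d$ bits beyond $B(\Psi_k)$. The protocol is therefore feasible for small $\delta$ and $d\ge d_0$.

\emph{Step 2: the drift.} Let $z=(\theta,\hat h_1,\dots,\hat h_\omega)$ and $z^*=(\theta^*,h_1,\dots,h_\omega)$. Use the norm $|z|^2=\|\theta\|^2+\alpha\sum_j\|\hat h_j\|^2$ and its inner product. Write \eqref{eq:up1}--\eqref{eq:up2} as
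\begin{equation*}
z(t+1)=\Proj[z(t)-G(t)/t].
\end{equation*}
The projection is nonexpansive in this norm and fixes $z^*$.

Let $\mathcal G_t$ contain the network history through round $t$, and the batches and randomness used before round $t$. If all ages were zero, $\E[G(t)\mid\mathcal G_t]$ would equal $g(z(t),s(t))$, whose components are
\begin{align*}
g_0(z,s)&=\frac1\mu\sum_j\Big[\sum_kb_k^j\Psi_kW_j\big(\nabla f_j(\theta)-\hat h_j\big)+p_j\hat h_j\Big],\\
g_j(z,s)&=\frac2{q_j}\sum_{k\in\mathcal K(s)}b_k^j\big(\hat h_j-\nabla f_j(\theta)\big).
\end{align*}
In general, the terms of device $k$ are evaluated at $z(t-a_k(t))$ instead. Every term is $K$-Lipschitz in $z$ and constant in $s$ on each cell. Since $\sum_jp_jh_j=0$, we have $g(z^*,s)=0$ in \emph{every} state. Hence
\begin{equation}\label{eq:lip}
|g(z,s)|\le K|z-z^*| .
\end{equation}
The mean $\bar g(z)=\E_\nu g(z,s)$ has components $\nabla F(\theta)/\mu$ and $2(\hat h_j-\nabla f_j(\theta))$. If $\alpha\omega L^2\le\beta$, then
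\begin{align}
\langle\bar g(z),z-z^*\rangle&\ge\|\theta-\theta^*\|^2+2\alpha\sum_j\left(\|\hat h_j-h_j\|^2-L\|\theta-\theta^*\|\,\|\hat h_j-h_j\|\right)\nonumber\\
&\ge(1-\beta)|z-z^*|^2 .\label{eq:mono}
\end{align}

\emph{Step 3: the second moment.} Let $e(t)=z(t)-z^*$ and $\Delta(t)=\max_{0\le a\le a_{\lim}}|e(t-a)|$. Both are bounded because of the projections. Given $\mathcal G_t$, the vectors $u_k^j$ and $v_k$ have fourth moments bounded in terms of $\beta$ and the system parameters alone. Moreover, $v_k$ is within $K\Delta(t)$ of
\begin{equation*}
\sum_jW_j\sum_{x\text{ in the batch with label }j}\left(\nabla l(\theta^*,x)-h_j\right),
\end{equation*}
which has mean zero and covariance $\sum_jb_k^jW_j\Sigma_jW_j$.

The main messages are conditionally independent, and the conditional mean of $G(t)$ has norm at most $K\Delta(t)$. Lemma~\ref{lm:q} therefore gives
\begin{equation}\label{eq:second}
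\E\left[|G(t)|^2\mid\mathcal G_t\right]\le\upsilon(s(t))+\beta+K\Delta(t),\qquad
\upsilon(s)=\frac1{\mu^2}\sum_{k,j}b_k^j\tr(\Psi_kW_j\Sigma_jW_j).
\end{equation}
Here we first take $\delta$ so small that the error terms of Lemma~\ref{lm:q} for the main messages contribute at most $\beta/2$. We then take $\alpha$ so small that the $\hat h$-components contribute at most $\beta/2$. The function $\upsilon$ is constant on cells and lies in $[0,K]$, and
\begin{equation*}
\E_\nu\upsilon=\mu^{-2}\textstyle\sum_j\tr\left(J_j(\Psi)W_j\Sigma_jW_j\right)=V(\Psi,\Sigma)/\mu^2 .
\end{equation*}

\emph{Step 4: recursion over $m$ rounds.} Let $x_t=\E|e(t)|^2\le K$. By \eqref{eq:second}, $\E|z(t+1)-z(t)|^2\le K/t^2$. So any two iterates with indices in $[t-a_{\lim},t+m]$ are within $K_m/t$ of each other in $L^2$.

Let $t\le\tau<t+m$. Then $\E[G(\tau)\mid\mathcal G_\tau]$ is within $K_m/t$ of $g(z(t),s(\tau))$ in $L^2$, and $\E\Delta(\tau)\le\sqrt{x_t}+K_m/t$. Expanding $|e(\tau)-G(\tau)/\tau|^2$ and using \eqref{eq:lip} and \eqref{eq:second}, we get
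\begin{equation*}
x_{\tau+1}\le x_\tau-\frac2t\E\langle e(t),g(z(t),s(\tau))\rangle+\frac1{t^2}\Big[\E\upsilon(s(\tau))+\beta+K_m\Big(\sqrt{x_t}+\frac1t\Big)\Big].
\end{equation*}
Sum over $\tau$. The iterate $z(t)$ is determined before round $t$, and the network is independent of the samples and the shared randomness. Assumption~\ref{as:erg} therefore applies to each of the finitely many cells conditionally on the past. By \eqref{eq:lip}, the average of $\E\langle e(t),g(z(t),s(\tau))\rangle$ over $\tau$ is within $K\chi_mx_t$ of $\E\langle e(t),\bar g(z(t))\rangle$. Likewise, the average of $\E\upsilon(s(\tau))$ is within $K\chi_m$ of $\E_\nu\upsilon$.

Fix $m$ with $K\chi_m\le\beta$. Use \eqref{eq:mono} and the inequality $K_m\sqrt{x_t}/t\le2\beta x_t+K_m^2/(8\beta t^2)$. For all $t$ beyond a constant $t_1\ge2m$, this gives
\begin{equation*}
x_{t+m}\le\Big(1-\frac{\kappa m}t\Big)x_t+\frac{mU}{t^2},\qquad\kappa=2-6\beta\ge\frac32,\qquad U=\frac{V(\Psi,\Sigma)}{\mu^2}+3\beta .
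\end{equation*}
We have $1-m/t\le t/(t+m)$ and $1-\kappa m/t\le(t/(t+m))^\kappa$. Induction in steps of $m$, starting from $x_t\le K$, now yields
\begin{equation*}
x_t\le\frac U{(\kappa-1)t}+\frac{K_m}{t^\kappa}\qquad\text{for all }t\ge1 .
\end{equation*}
The theorem follows from \eqref{eq:JPsi} by taking $\beta$ small in terms of $\varepsilon$ and $\mu$.

We record two facts about this proof for later use. It applies conditionally on any earlier history. It also applies to any closed convex $\Theta\ni\theta^*$ of bounded diameter, and it uses strong convexity only on $\Theta$.

\subsection{Proof of Theorem~\ref{th:adapt}}\label{pf:adapt}
Fix a small $\beta>0$, then a large $d$, then a small $\gamma>0$ that may depend on $d$. We measure the distance between triples $(\theta,H,\Sigma)$ by the largest Euclidean or operator norm of a component.

\emph{Step 1: a pilot of fixed length.} We claim that a number of rounds independent of $T$ and of the problem suffices to estimate $(\theta^*,H,\Sigma)$ within $\gamma$, with probability at least $3/4$ given any past.

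Theorem~\ref{th:ach} with the policy $\Phi^0$ gives a point $\theta_1$ within any prescribed distance of $\theta^*$, with probability at least $7/8$. By the Lipschitz assumptions, $H$ and $\Sigma$ are then determined to the required accuracy by finitely many expectations under the $P_j$. These are the entries of $\nabla l$ at $\theta_1$ and at $d$ nearby points, for finite differences, and the entries of $\nabla l\,\nabla l^T$ at $\theta_1$.

Each entry has a uniformly bounded second moment by Assumptions~\ref{as:smooth} and \ref{as:mom}. Clipping it to a large interval therefore changes its mean arbitrarily little. Random rounding of the clipped value to an endpoint is unbiased and costs one bit. For large $d$, a device holding label $j$ can send one bit in a set of states of positive probability. Assumption~\ref{as:erg} and Chebyshev's inequality prove the claim.

\emph{Step 2: amplification.} Repeat the pilot $\lfloor\sqrt T\rfloor$ times, waiting $a_{\lim}$ rounds whenever the task changes. This takes $o(T)$ rounds. Select an output $(\theta_1,\hat H,\hat\Sigma)$ that is within $2\gamma$ of more than half of the outputs. By Azuma's inequality, except with probability $e^{-\Omega(\sqrt T)}$, more than half of the outputs are within $\gamma$ of the truth. The selection then exists and is within $3\gamma$ of the truth.

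If this step or the next is undefined, output $0$. Every output lies in $\{\|\theta\|\le D\}$, so the failure event contributes $o(1/T)$ to the expected excess loss.

\emph{Step 3: the main run.} Restrict $\theta$ to $\{\|\theta\|\le D,\ \|\theta-\theta_1\|\le3\gamma\}$, and change variables to $\hat H^{1/2}\theta$. For small $\gamma$, the Hessian in the new variables lies between $(1-\beta)I$ and $(1+\beta)I$ on this set. The gradient covariances become $\Sigma^{\hat H}$. Since $\mu I/2\preceq\hat H\preceq2LI$, the other constants in Assumptions~\ref{as:smooth} and \ref{as:mom} change by factors independent of $d$.

Choose $\Phi$ to minimize $V(\Phi,\hat\Sigma^{\hat H})$ among policies with $J_j\succeq\beta c_0I$ for all $j$. This class contains $(1-\beta)\Phi'+\beta\Phi^0$ for every policy $\Phi'$. On it, $V(\Phi,\cdot)$ is Lipschitz with constant $d/(\beta c_0)$. For small $\gamma$ we therefore have
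\begin{equation*}
V(\Phi,\Sigma^{\hat H})\le V^*(\Sigma^H)/(1-\beta)+\beta .
\end{equation*}
Run the protocol of Theorem~\ref{th:ach} for the remaining rounds, with accuracy $\beta$ and strong convexity parameter $1-\beta$. Uniformly over the class,
\begin{equation*}
2T\left(\E F(\hat\theta)-F^*\right)\le\frac{1+\beta}{(1-\beta)^2}\left[(1+\beta)\Big(\frac{V^*(\Sigma^H)}{1-\beta}+\beta\Big)+\beta\right]+o(1).
\end{equation*}
By \eqref{eq:c0}, $V^*(\Sigma^H)\le\sqrt3\sigma^2/(\mu c_0)$. A sufficiently small $\beta$, independent of $d$, completes the proof.

\subsection{Proof of Theorem~\ref{th:period}}\label{pf:period}
Write $\tau=\tilde T$ and $\bar T(\tau)=\tau\E\lceil T_k/\tau\rceil$. Let $m=N\tau/\bar T(\tau)$ be the mean number of ready devices. For $\eta>0$, put $y=[\ln(Z/\eta)]_+$ and
\begin{equation*}
\psi(\eta,Z)=\max_{u\ge0}\left(1-e^{-u}-\eta u/Z\right)=1-(1+y)e^{-y},
\end{equation*}
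with $\psi(0,Z)=1$. Its derivatives in $\eta$ are $\psi'=-y/Z\in[-1/\eta,0]$ and $\psi''=\mathbf 1\{Z>\eta\}/(\eta Z)$. By Lagrange duality, the largest feasible value of $\sum_k\varphi(r_k)$ in a round is $\min_{\eta\ge0}\Gamma(\eta)$, where
\begin{equation*}
\Gamma(\eta)=\eta wN\tau+\sum_{k\text{ ready}}\psi(\eta,Z_k).
\end{equation*}
Minimizing $V_0\tau$ thus means maximizing $\tau^{-1}\E\min\Gamma$.

Let $g(x)=\min_\eta[\eta w+x\E\psi(\eta,Z)]$. Its minimizer solves $x\E[y/Z]=w$. It is unique, positive and continuous in $x$, and equals $\eta_0$ at $x=1/\bar T$. So $g$ is strictly increasing, and $g'(1/\bar T)=\E\psi(\eta_0,Z)>0$. An optimal period minimizes
\begin{equation}\label{eq:loss}
Ng(1/\bar T)-\frac{\E\min\Gamma}\tau=N\left[g(1/\bar T)-g(1/\bar T(\tau))\right]+\frac\Delta\tau,\qquad\Delta=\min\E\Gamma-\E\min\Gamma .
\end{equation}
Both terms on the right are nonnegative.

\emph{Step 1: the first term.} Since $T_k$ has a density, the fractional part of $T_k/\tau$ converges in law to the uniform distribution as $\tau\to0$. Hence $\bar T(\tau)=\bar T+\tau/2+o(\tau)$. The first term is therefore $(1+o(1))A_1N\tau$, where $A_1=\E\psi(\eta_0,Z)/(2\bar T^2)$. If instead $\tau$ is bounded away from zero, so is $\bar T(\tau)-\bar T$, and the first term is $\Omega(N)$.

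\emph{Step 2: the second term.} Let $\kappa(\eta)=\E\psi''(\eta,Z)$, which is continuous and positive near $\eta_0$. We show that if $\tau\to0$ and $m\to\infty$, then
\begin{equation}\label{eq:gap}
\Delta\to A_2=\E[\psi'(\eta_0,Z)^2]/(2\kappa(\eta_0)).
\end{equation}
Let $\eta_\tau\to\eta_0$ minimize $\E\Gamma$, so that $\Delta=\E[\Gamma(\eta_\tau)-\min\Gamma]$. The variable $X=\Gamma'(\eta_\tau)$ is a centered sum of independent bounded terms. Its variance is $(1+o(1))m\E[\psi'(\eta_0,Z)^2]$, and its fourth moment is $O(m^2)$.

The function $\Gamma''$ is nonincreasing, and $\Gamma''(\eta)/m\to\kappa(\eta)$ in probability for each $\eta$. Since $X/m\to0$ in probability, the minimizer of $\Gamma$ tends to $\eta_0$ in probability, and
\begin{equation*}
\Gamma(\eta_\tau)-\min\Gamma=X^2/(2m\kappa(\eta_0))+o_P(1).
\end{equation*}
To pass to expectations, fix $\eta_1>\eta_0$ with $\kappa(\eta_1)>0$. By Bernstein's inequality, outside an event of probability $e^{-\Omega(m)}$ we have $\Gamma''\ge m\kappa(\eta_1)/2$ on $(0,\eta_1]$ and $|X|<(\eta_1-\eta_\tau)m\kappa(\eta_1)/2$. The gap is then at most $X^2/(m\kappa(\eta_1))$, which is uniformly integrable. On the exceptional event the gap is at most $\Gamma(\eta_\tau)$, whose $L^2$ norm is $O(m)$. This proves \eqref{eq:gap}.

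\emph{Step 3: the minimizer.} At $\tau=N^{-1/2}$, the quantity \eqref{eq:loss} is $O(\sqrt N)$. By Step 1, optimal periods therefore tend to zero.

Suppose that $N\tau$ stays bounded along a subsequence of optimal periods. The probability that some device is ready is then at most a constant $P_0<1$. Evaluate $\Gamma$ at $\eta_0$ when some device is ready, and at $0$ otherwise. This shows that \eqref{eq:loss} is at least $N(1-P_0)\eta_0w$, a contradiction.

Hence $m\to\infty$, and at an optimal period \eqref{eq:loss} equals $(1+o(1))(A_1N\tau+A_2/\tau)$. Comparison with the period $\sqrt{A_2/(A_1N)}$ gives $\tau\sqrt N\to\sqrt{A_2/A_1}=\gamma\bar T$, and so $m\sim\gamma\sqrt N$.

Finally, a ready device is scheduled exactly when $Z_k$ exceeds the minimizer of $\Gamma$, which tends to $\eta_0$. Since $Z$ has a continuous distribution, $R/m\to\Pr(Z>\eta_0)$ in probability.

\begin{thebibliography}{99}
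\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{hcl} C.-H. Hu, Z. Chen, and E. G. Larsson, ``Scheduling and aggregation design for asynchronous federated learning over wireless networks,'' arXiv:2212.07356, 2022.
\bibitem{yang} H. H. Yang, Z. Liu, T. Q. S. Quek, and H. V. Poor, ``Scheduling policies for federated learning in wireless networks,'' \emph{IEEE Trans. Commun.}, 2020.
\bibitem{amiri} M. M. Amiri, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Convergence of update aware device scheduling for federated learning at the wireless edge,'' \emph{IEEE Trans. Wireless Commun.}, 2021.
\bibitem{ren} J. Ren \emph{et al.}, ``Scheduling for cellular federated edge learning with importance and channel awareness,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
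\bibitem{fedcbs} J. Zhang \emph{et al.}, ``Fed-CBS: A heterogeneity-aware client sampling mechanism for federated learning via class-imbalance reduction,'' in \emph{ICML}, 2023.
\bibitem{pj} B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, 1992.
\bibitem{duchiruan} J. C. Duchi and F. Ruan, ``Asymptotic optimality in stochastic optimization,'' \emph{Ann. Statist.}, 2021.
\bibitem{cdr} S. Chaturapruek, J. C. Duchi, and C. R\'e, ``Asynchronous stochastic convex optimization: The noise is in the noise and SGD don't care,'' in \emph{NeurIPS}, 2015.
\bibitem{acmt} J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi, ``Information-constrained optimization: Can adaptive processing of gradients help?'' arXiv:2104.00979, 2021.
\bibitem{kim} M. Kim, ``Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation,'' arXiv:2606.00703, 2026.
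\bibitem{caiwei} T. T. Cai and H. Wei, ``Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms,'' arXiv:2001.08877, 2020.
\bibitem{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' arXiv:1902.02890, 2019.
\bibitem{bo} L. P. Barnes and A. \"Ozg\"ur, ``Fisher information and mutual information constraints,'' arXiv:2102.05802, 2021.
\bibitem{oohama} Y. Oohama, ``The rate-distortion function for the quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, 1998.
\bibitem{czbw} J. Chen, X. Zhang, T. Berger, and S. B. Wicker, ``An upper bound on the sum-rate distortion function and its corresponding rate allocation schemes for the CEO problem,'' \emph{IEEE J. Sel. Areas Commun.}, 2004.
\bibitem{ztwx} N. Zhang, M. Tao, J. Wang, and F. Xu, ``Fundamental limits of communication efficiency for model aggregation in distributed learning: A rate-distortion approach,'' arXiv:2206.13984, 2022.
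\bibitem{dubey} P. Dubey and X. Huo, ``Matching rates and optimal allocation for federated probe-logit distillation under heterogeneous bandwidth budgets,'' arXiv:2605.29642, 2026.
\bibitem{tchalla} D. Y. Tchalla, B. Wu, J. Huang, S. Gu, and Q. Duan, ``FedSceneX: Time-to-target orchestration for same-scene multimodal federated edge learning,'' arXiv:2608.07730, 2026.
\bibitem{stolyar} A. L. Stolyar, ``On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation,'' \emph{Oper. Res.}, 2005.
\bibitem{sakrison} D. J. Sakrison, ``A geometric treatment of the source encoding of a Gaussian random variable,'' \emph{IEEE Trans. Inf. Theory}, 1968.
\bibitem{ssr} M. Safaryan, E. Shulgin, and P. Richt\'arik, ``Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor,'' \emph{Inf. Inference}, 2022.
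\bibitem{neyman} J. Neyman, ``On the two different aspects of the representative method,'' \emph{J. Roy. Statist. Soc.}, 1934.
\bibitem{yeabbe} M. Ye and E. Abbe, ``Communication-computation efficient gradient coding,'' in \emph{ICML}, 2018.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
\bibitem{scaffold} S. P. Karimireddy \emph{et al.}, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{ICML}, 2020.
\bibitem{fedvarp} D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, ``FedVARP: Tackling the variance due to partial client participation in federated learning,'' in \emph{UAI}, 2022.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
\end{thebibliography}
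\end{document}
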